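# Exact Identifiability and Root-$n$ Estimation in Box–Cox Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Box–Cox independent component analysis (ICA) seeks componentwise power transformations that turn the data into a linear mixture of independent sources. Jalili, Liu, Calhoun and Lin (2026) state identifiability of the exponents under regularity conditions, and asymptotic normality under an assumed nonsingular Hessian. We determine all exponents that fit a given model, in every dimension, for every invertible mixing matrix and for arbitrary source densities. No smoothness, support or moment condition is needed. Identifiability fails only on channels independent of all the others and on independent blocks from two explicit families, each admitting exactly two exponent vectors. We also give a strongly consistent estimator. When no source is Gaussian and a mild moment condition holds, we prove that identifiability makes its Hessian nonsingular, which yields joint asymptotic normality of the exponents and the demixing matrix.

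**Key words:** Blind source separation, Box–Cox transformation, Lukacs theorem, Matsumoto–Yor property, Post-nonlinear mixture

## 1 Introduction

Linear ICA rests on an exact uniqueness theorem: the sources can be recovered, up to order and scale, when at most one is Gaussian (Comon, 1994). Many positive measurements, such as EEG band power, need not mix linearly on their recorded scale. The AdaptICA method of Jalili et al. (2026) therefore learns Box–Cox exponents together with the demixing matrix. Its identifiability theorem relies on supplementary conditions which, according to the main text, include bounded support.

Some condition is unavoidable. A channel independent of all the others can be transformed freely. Less obviously, the gamma property of Lukacs (1955) and the property of Matsumoto and Yor (2001), characterized by Letac and Wesołowski (2000), give vectors that are linear mixtures on two different scales. An exact theory has to find every such coincidence, including any that involve many channels at once.

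Earlier work allows more general transformations but restricts the sources or the mixing. For the post-nonlinear model of Taleb and Jutten (1999), Babaie-Zadeh et al. (2002) and Theis and Gruber (2005) use the geometry of the support, with bounded sources and sufficiently mixing matrices. Achard and Jutten (2005) use differentiable densities. Zhang and Hyvärinen (2009) found counterexamples to that result and classified the two-channel triangular case, for three times differentiable densities and noise of full support. Koudou and Vallois (2012) solve a two-channel triangular problem on the half-line under smoothness assumptions, and Gyotoku (2026) studies planar independence-preserving maps by web geometry.

We solve the Box–Cox problem for all absolutely continuous sources, all dimensions and all invertible mixing matrices. The exceptional laws are built from classical or elementary independence properties. The contribution is the proof that the list is complete and that an exceptional block cannot interact with any other channel. We then prove the first-order identifiability that root-$n$ estimation requires.

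Section 2 defines the model and an estimator. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the Supplemental Material that follows.

## 2 Methodology

Let $x\in(0,\infty)^d$. For $\lambda\in\mathbb R^d$, the $j$-th component of $T_\lambda(x)$ is $(x_j^{\lambda_j}-1)/\lambda_j$, or $\log x_j$ when $\lambda_j=0$. An *ICA vector* is an invertible linear image of a vector with independent components. The model is as follows.

**(A1)** $T_{\lambda_0}(x)=A_0s$, where $A_0$ is invertible. The components of $s$ are independent and have Lebesgue densities, and at most one is Gaussian.

The population criterion of Jalili et al. is the profiled mutual information
$$g(\lambda)=\inf_{W\text{ invertible}}\mathrm{MI}\big(WT_\lambda(x)\big).$$
Write $Z=\{\lambda\in\mathbb R^d:g(\lambda)=0\}$. Channels may be divided into groups that share an exponent. Let $L\subset\mathbb R^d$ be the subspace of vectors constant on groups, and let $\Lambda\subset L$ be a compact set containing $\lambda_0$.

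For estimation we use the characteristic-function contrast developed for linear ICA by Eriksson and Koivunen (2003) and Chen and Bickel (2005). Let $\theta=(\lambda,W)$, where $\lambda\in\Lambda$ and $W$ has rows of unit length, and put $u=WT_\lambda(x)$. With $P_n$ the empirical mean over $n$ independent copies of $x$, define
$$\Delta_n(\theta)(t)=P_ne^{it\cdot u}-\prod_kP_ne^{it_ku_k},\qquad t\in\mathbb R^d.$$
Let $\Delta(\theta)$ be the population version. Both belong to $\mathcal H=L^2(N(0,I_d);\mathbb C)$, regarded as a real Hilbert space. The estimator $\hat\theta_n=(\hat\lambda_n,\hat W_n)$ is a measurable minimizer of $\|\Delta_n(\theta)\|^2$. The target is $\theta_0=(\lambda_0,W_0)$, where $W_0$ is $A_0^{-1}$ with normalized rows.

## 3 Theoretical results

The channels have a unique finest partition into sets $C$ whose subvectors $x_C$ are mutually independent. We call these sets *blocks*, and call a channel *isolated* if it forms a block alone. Under (A1), the blocks are those of the finest block-diagonal form of $A_0$ (Appendix A).

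**Definition.** Let $C$ contain $m\ge2$ channels, and let $\nu\in\mathbb R^C$ have no zero entry. The unordered pair $\{\nu,r\nu\}$ is *exceptional for $x_C$* if, for some ordering of $C$ and constants $c_j>0$, the variables $y_j=c_jx_j^{\nu_j}$ satisfy one of the following.

**(G) Gamma chain.** Here $r=0$ and
$$y_1=a_1\gamma_1+a_2\gamma_2,\qquad y_j=\gamma_1+\dots+\gamma_j\quad(2\le j\le m).$$
The $\gamma_j$ are independent gamma variables with unit scale and arbitrary shapes, and $a_1,a_2\ge0$ are distinct.

**(P) Reversible pair.** Here $m=2$, $r<0$, and $(y_1,y_2)$ has density proportional to
$$y_1^{rp-1}(y_2-y_1)^{p-1}\exp(-by_2-b'y_1^r),\qquad 0<y_1<y_2,\tag{1}$$
where $p,b,b'>0$ and either $r=-1$ or $p=1$.

In (P), the case $r=-1$ is the Matsumoto–Yor law, and the case $p=1$ comes from the lack of memory of the exponential law. A block $C$ is *exceptional* if $\lambda_{0,C}$ belongs to an exceptional pair for $x_C$.

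**Theorem 1 (Exact identifiability).** *Under (A1), $Z=\prod_CZ_C$, with the product taken over the blocks, where*

1. *$Z_C=\mathbb R$ if $C$ is an isolated channel;*
2. *$Z_C$ is the exceptional pair, which is unique, if $C$ is exceptional;*
3. *$Z_C=\{\lambda_{0,C}\}$ in every other case.*

*Moreover, $g$ is bounded away from zero on every compact set disjoint from $Z$.*

The proof is in Appendix B. The last assertion replaces the inequality $\inf_{\lambda\ne\lambda_0}g(\lambda)>0$ in Theorem 1 of Jalili et al., which cannot hold if $g$ is continuous at an interior point $\lambda_0$. For any grouping, the solution set is $Z\cap L$. Two special cases are easy to check.

**Corollary 1.** *Assume (A1).*

*(a) If the sources are bounded, then $Z\cap L=\{\lambda_0\}$ if and only if every group contains a channel that is not isolated.*

*(b) If $d\ge3$ and $A_0$ has no zero entry, then $Z=\{\lambda_0\}$, whatever the source densities.*

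Part (a) holds because exceptional blocks are unbounded on every Box–Cox scale. In (b) there is one block, and a gamma chain with $m\ge3$ has a zero in its mixing matrix on both of its scales.

The next result needs no further assumption. It is proved in Appendix C.

**Theorem 2 (Joint almost-sure consistency).** *Under (A1), $\operatorname{dist}(\hat\lambda_n,Z\cap\Lambda)\to0$ almost surely. If $Z\cap\Lambda=\{\lambda_0\}$, then $\hat\theta_n\to\theta_0$ almost surely, up to the order and signs of the rows of $\hat W_n$.*

For the limit law we add three conditions.

**(A2)** $Z\cap\Lambda=\{\lambda_0\}$, and $\lambda_0$ is interior to $\Lambda$ in $L$.

**(A3)** No source is Gaussian.

**(A4)** $E\,x_j^{\lambda_{0j}\pm\varepsilon}<\infty$ for some $\varepsilon>0$ and all $j$.

Theorem 1 decides the first part of (A2). Condition (A3) is automatic if $\lambda_0$ has no zero entry, since every source is then bounded on one side. Fix a smooth chart for $\theta$ near $\theta_0$, and let $\Gamma$ be the derivative of $\Delta$ at $\theta_0$. For $u=W_0T_{\lambda_0}(x)$ with marginal characteristic functions $\phi_k$, put
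$$\Psi(t)=e^{it\cdot u}-\prod_k\phi_k(t_k)-\sum_k\{e^{it_ku_k}-\phi_k(t_k)\}\prod_{l\ne k}\phi_l(t_l).$$

**Theorem 3 (Nonsingular Hessian and joint asymptotic normality).** *Under (A1)–(A4), $H=\Gamma^*\Gamma$ is positive definite. After the rows are aligned,*
$$\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}N\big(0,\;H^{-1}\operatorname{Var}(\Gamma^*\Psi)H^{-1}\big).$$

The proof is in Appendix D. We give a joint limit because the oracle property in Theorem 3 of Jalili et al. cannot hold in all units of measurement. Take one group and their unit-variance normalization. For an equivariant procedure, replacing $x$ by $cx$ preserves $\hat\lambda_n$ and multiplies a demixing row $\hat w_n$ by $c^{-\hat\lambda_n}$. The new error, multiplied by $c^{\lambda_0}\sqrt n$, is
$$\sqrt n(\hat w_n-w_0)-(\log c)\,w_0\sqrt n(\hat\lambda_n-\lambda_0)+o_P(1).$$
The oracle property would make its limit law independent of $c$. Large $c$ rules this out whenever $\sqrt n(\hat\lambda_n-\lambda_0)$ has a nondegenerate normal limit.

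## 4 Examples

### 4.1 Example 1: A full mixing matrix with two solutions

Let $x=(2\gamma_1+\gamma_2,\ \gamma_1+\gamma_2)$, with independent unit-scale gamma sources and a common exponent. The ratio $x_1/x_2$ is independent of $x_2$, so both $\lambda=1$ and $\lambda=0$ fit exactly. Theorem 1 shows that nothing else does. Thus $d\ge3$ is needed in Corollary 1(b).

### 4.2 Example 2: Identifiability with a singular Hessian

Let $\log x=(s_1,s_1+s_2)$, with $s_1\sim N(0,1)$ and $s_2\sim\mathrm{Gamma}(p,1)$. No power of the lognormal variable $x_1$ has an exponential tail, so this is not a gamma chain and $Z=\{0\}$.

Moving the common exponent at speed 2 moves the sources with velocity $(s_1^2,\ s_2^2+2s_1s_2)$. A change of $W$ adds $(-2s_2,0)$. Terms that depend only on their own coordinate do not affect $\Delta$ to first order, so the velocity is equivalent to $\zeta=(-2(s_2-p),\ 2s_1s_2)$. The source density $f$ satisfies $\operatorname{div}(f\zeta)=0$, with no flux through $s_2=0$. Hence $H$ is singular, and (A3) cannot be weakened to allow one Gaussian source.

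## 5 Conclusion and future directions

For sources with densities, isolated channels, gamma chains and reversible pairs are the only obstructions to identifying Box–Cox exponents. Under (A3) and (A4), identifiability of an interior parameter already gives root-$n$ estimation. The results do not cover discrete sources or general monotone transformations, and we do not claim that the estimator is efficient. These questions, and the optimal rate in Example 2, are left open here.

# Supplemental Material

## Appendix A: Standard facts

**(F1)** If two linear forms in independent nondegenerate variables are independent, every variable occurring in both is Gaussian (Darmois–Skitovich). Consequently, an ICA vector with nondegenerate sources, at most one Gaussian, has a demixing matrix unique up to order and scale of rows (Comon, 1994; Forré, 2026, Corollary 7.4).

Under (A1), no source enters two independent channels. Such a source would be Gaussian, hence their only common source, and would put a factor $e^{-ctt'}$ with $c\neq0$ into their joint characteristic function. So $A_0$ is block diagonal along the blocks, and each $T_{\lambda_{0,C}}(x_C)$ is an ICA vector.

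**(F2)** For independent positive nondegenerate $\gamma,\gamma'$, the ratio $\gamma/(\gamma+\gamma')$ is independent of $\gamma+\gamma'$ if and only if both are gamma with a common scale (Lukacs, 1955).

**(F3)** Two bounded coordinatewise nondecreasing functions of independent variables have nonnegative covariance (Harris, 1960). The covariance is positive if both increase strictly in the same nondegenerate variable, as conditioning on that variable shows.

**(F4)** If $\xi$ and $\xi+h(\eta)$ are both independent of $\eta$, then $h(\eta)$ is almost surely constant. Indeed, no probability law is invariant under a nonzero translation.

We also use that a nonzero analytic function on a connected open set vanishes only on a null set.

## Appendix B: Proof of Theorem 1

The main step is the following.

**Proposition 1.** *Suppose that $x$ has a density and that $T_\lambda(x)$ and $T_\mu(x)$ are ICA vectors. Then $J=\{j:\lambda_j\ne\mu_j\}$ is partitioned into sets $C$ such that $x_C$ is independent of $x_{C^c}$, and either $|C|=1$ or $\{\lambda_C,\mu_C\}$ is exceptional for $x_C$.*

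We first locate the boundaries of the support, which link the channels of $J$ into cells. We then identify the law of each cell, and finally separate the cells from the other channels.

Put $h_a(t)=t^a$ for $a\ne0$ and $h_0(t)=\log t$. Let $y_j=h_{\lambda_j}(x_j)$ and $z_j=h_{\mu_j}(x_j)$. Choose invertible $W,V$ such that $s=Wy$ and $u=Vz$ each have independent components, with densities $f_k$ and $\tilde f_l$. We identify a source with its row and rescale rows freely. Every statement about $W$ has a counterpart for $V$. On $\mathcal X=(0,\infty)^d$,
$$\prod_kf_k(s_k)=c\prod_l\tilde f_l(u_l)\prod_jx_j^{\mu_j-\lambda_j}\quad\text{a.e.}\tag{2}$$

Call $j$ a *power channel* if $\lambda_j\ne0$, so that $y_j>0$. Let $A=W^{-1}$. If $s_k$ is unbounded above, column $k$ of $A$ is nonnegative on power channels. If $s_k$ is unbounded in both directions, that column vanishes on them.

### B.1 The boundary of the support

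A row with one nonzero entry is a *singleton*. Call $s_k$ and $u_l$ *shared* if they are singletons at the same channel, or are proportional and supported outside $J$.

**Lemma 1.** *Suppose that $s_k,u_l$ are not a shared pair, but their differentials are parallel along a nonempty level set $S$ of $s_k$ in $\mathcal X$. Then both rows have the same support $\{i,j\}\subset J$, and*
$$S=\{x_j=\kappa x_i^\vartheta\},\qquad \vartheta\ne0,\quad\lambda_i=\vartheta\lambda_j,\quad\mu_i=\vartheta\mu_j.$$
*The set $S$ is determined by $(k,l)$ and is also a level set of $u_l$.*

*Proof.* The rows have a common support $R$, and the functions $x_i^{\mu_i-\lambda_i}$, $i\in R$, are in fixed proportions on $S$. If $|R|=1$, the rows are shared. If $|R|\ge3$, any two of these coordinates vary freely on $S$. Then $\lambda=\mu$ on $R$, and again the rows are shared.

So $R=\{i,j\}$, and both coordinates vary on $S$. If one of the two exponents vanished, both would, and the rows would be shared. Hence $x_j=\kappa x_i^\vartheta$ on $S$, with $\vartheta=(\mu_i-\lambda_i)/(\mu_j-\lambda_j)$ and $\kappa$ fixed by the rows. Differentiating $s_k$ along this relation gives $\lambda_i=\vartheta\lambda_j$, whence $\mu_i=\vartheta\mu_j$. By analyticity both sources are constant on the whole hypersurface. It is a level set of each, since both are strictly monotone in $x_j$. ∎

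We call such a set a *wall*, and its two rows *wall rows*. The next lemma uses the Steinhaus-type regularity method for functional equations; compare Járai et al. (2012).

**Lemma 2.** *Let $s_k$ be unshared and $c\in\operatorname{supp}s_k\cap s_k(\mathcal X)$. If $\{s_k=c\}$ is not a wall, then $\log f_k$ is essentially bounded near $c$.*

*Proof.* Use coordinates $(\sigma,s')=(s_k,s_{-k})$ on the open convex set $D=s(\mathcal X)$. The set $\{c\}\times\operatorname{supp}s'$ lies in $\bar D$ and has positive measure in a hyperplane that meets $D$. So almost all of it lies in $D$. By Lemma 1 and analyticity, it contains a point of $D$ where every $\nabla_{s'}u_l$ is nonzero. On a small box $I\times Q$ around that point,
$$|\{s'\in Q:u_l(\sigma,s')\in B\}|\le K|B|\tag{3}$$
for a constant $K$, all $l$, all $\sigma\in I$ and all Borel sets $B$.

Let $Q'$ be the part of $Q$ where $\prod_{m\ne k}f_m>0$. It has positive measure. By (2), for almost every $\sigma\in I$,
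$$|Q'|\,1\{f_k(\sigma)>0\}=\int_Q\prod_l1\{\tilde f_l(u_l(\sigma,s'))>0\}\,ds'.$$
Approximate each indicator on the right, locally in $L^1$, by continuous functions with values in $[0,1]$. By (3) the integrals converge uniformly in $\sigma$, so the right side is continuous. It is therefore constant, and $c\in\operatorname{supp}s_k$ gives $f_k>0$ almost everywhere on $I$.

By (3) again, for large $M$ and almost every $\sigma\in I$, all the other densities in (2) lie in $[e^{-M},e^M]$ on at least half of $Q'$. Then (2) bounds $|\log f_k(\sigma)|$. ∎

Thus the support of an unshared source has no boundary point inside $s_k(\mathcal X)$, except at a wall. This has two consequences.

First, a wall row on power channels has the form $y_j-\kappa y_i$ with $\kappa>0$, and zero is its only wall level. Its source cannot have support $\mathbb R$, for its column of $A$ would vanish at $i$ and $j$, contradicting $WA=I$. After orienting the row, the source has support $[0,\infty)$.

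Second, an unshared source that is not a wall row has support $\overline{s_k(\mathcal X)}$, which up to sign is $\mathbb R$ or $[0,\infty)$. In the first case we call it *free*. In the second, the hyperplane $s_k=0$ meets the boundary of $y(\mathcal X)$ in positive $(d-1)$-dimensional measure. The row is then a singleton on a power channel, and we call it a *root*.

Every row is therefore shared, free, a root or a wall row. Join two channels of $J$ when they support a wall, and call the connected components *cells*. By Lemma 1, $\lambda$ vanishes either everywhere or nowhere on a cell. In the latter case $\mu_C=r\lambda_C$ for some $r\ne1$.

**Lemma 3.** *Let $C$ be a cell with $\lambda_C\ne0$. The rows of $W$ supported in $C$ can be indexed by $j\in C$ so that*
$$s_j=y_j\qquad\text{or}\qquad s_j=y_j-\kappa_jy_{\pi(j)}>0,$$
*the second form being a wall row. If $|C|\ge2$, at most one of these rows is a singleton. Such a singleton is not independent of the wall sources of $V$ in $C$, and so is a root.*

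*Proof.* Suppose that $j$ has no row of either form. Every row involving $j$ is then free or has the form $y_i-\kappa y_j>0$. Decreasing $y_j$ therefore maps $\operatorname{supp}y$ into itself, which contradicts $y_j>0$. So each $j$ has such a row. These rows are distinct, and invertibility allows at most $|C|$ rows supported in $C$. Connectedness requires at least $|C|-1$ wall rows.

If $s_i=y_i$ and $|C|\ge2$, then $i=\pi(j)$ for some $j$. The corresponding wall source of $V$ is, up to an affine change,
$$h_r(\kappa_jy_i+s_j)-h_r(\kappa_jy_i).$$
Since $h_r$ is strictly convex or strictly concave, this is strictly monotone in $y_i$, in the same direction for every $s_j>0$. As $s_j$ is independent of $y_i$, this source is not. ∎

Call $\pi(j)$ the *parent* of $j$. For $|C|\ge2$, each $\log f_j$ with $j\in C$ is locally bounded on $(0,\infty)$. Each $y_j$ is a nonnegative combination of the sources of $j$ and its ancestors.

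### B.2 A consequence of scaling

The next lemma splits a functional equation according to a symmetry. Marín et al. (2006) use the same idea for planar webs.

**Lemma 4.** *Let $\ell_1,\dots,\ell_N$ be positive analytic functions on an open convex cone, homogeneous of degree one and pairwise nonproportional. Let $\chi_i\in L^1_{\rm loc}(\mathbb R)$. Suppose that, for almost every $y$, the function $t\mapsto\sum_i\chi_i(t+\log\ell_i(y))$ is almost everywhere affine. Then each $\chi_i$ is almost everywhere a finite sum $\sum_{a\in\mathbb C}P_{i,a}(t)e^{at}$ with polynomial coefficients, and*
$$\sum_iP_{i,a}(\log\ell_i)\,\ell_i^a=0\qquad(a\ne0).$$

*Proof.* Choose $y_0$ and $v$ so that the functions $\eta_i(\epsilon)=\log\ell_i(y_0+\epsilon v)$ have distinct derivatives at zero. Let $\bar\chi_i$ be the second derivative of $\chi_i$ convolved with a fixed smooth mollifier. Then $\sum_i\bar\chi_i(t+\eta_i(\epsilon))=0$. Differentiating $n$ times at $\epsilon=0$ gives
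$$\sum_iQ_{ni}(\partial_t)\bar\chi_i(t+\eta_i(0))=0,\qquad 0\le n<N,$$
where $Q_{ni}(a)=\eta_i'(0)^na^n+$ lower terms. The polynomial $Q=\det(Q_{ni})$ is nonzero, since its leading coefficient is a Vandermonde determinant. Cramer's rule gives $Q(\partial_t)\bar\chi_i=0$.

Removing the mollifier yields $Q(\partial_t)\chi_i''=0$ in distributions, so $\chi_i$ has the stated form. The last assertion follows by comparing exponentials along each ray. ∎

### B.3 The law of a cell

**Lemma 5.** *If $C$ is a cell with $m\ge2$ channels, then $\{\lambda_C,\mu_C\}$ is exceptional.*

*Proof.* By symmetry assume $\lambda_C\ne0$ and $\mu_C=r\lambda_C$. We work on the cone where $s_j>0$ for all $j\in C$.

**Case $r>0$.** Exchanging the models if needed, assume $r>1$. Walls have the same orientation in both models. A channel without a parent would carry a shared singleton, so every channel has a parent. The sources
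$$u_j=(\kappa_jy_{\pi(j)}+s_j)^r-(\kappa_jy_{\pi(j)})^r$$
are nondecreasing functions of $s_C$. For $i=\pi(j)$, both $u_i$ and $u_j$ increase strictly in $s_i$. By (F3) they are dependent, a contradiction.

**Case $r<0$.** Walls have opposite orientations in the two models. Lemma 3 for $V$ shows that each channel has at most one child. The cell is thus a directed path or a directed cycle, possibly of length two. Writing $\varphi_j=\log f_j$ and $\psi_l=\log\tilde f_l$, the density of $x_C$ gives
$$\sum_j\varphi_j(s_j)-\sum_l\psi_l(u_l)=(r-1)\sum_j\log y_j+\text{const}.\tag{4}$$
Apply Lemma 4 to the functions $s_j$ and $u_l^{1/r}$. The parts with exponent $a\ne0$ cancel in (4), and the polynomial parts satisfy (4) by themselves.

Fix a wall with sources $s_j$ and $u_j$. Let their parts with exponent $a$ be $P(\log s_j)s_j^a$ and $Q(\log u_j)u_j^{a/r}$. Let $s_j=e^t\to0$ with the rest of $s_C$ fixed. All channels, and all other sources of either model, have positive limits. Also $\log u_j=t+\tau+O(e^t)$, where $\tau$ can be given any real value by rescaling the limit point. The difference of the two parts must have a finite limit. Since $r<0$, this gives:

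- If $\operatorname{Re}a>0$, then $Q=0$.
- If $\operatorname{Re}a<0$, then $P=0$.
- If $a\ne0$ is imaginary, then $P=Q=0$, because $a$, $a/r$ and $0$ are distinct.
- If $a=0$, then $P(t)-Q(t+\tau)$ is constant in $t$ for every $\tau$. So $P$ and $Q$ are affine with a common slope $p_j-1$.

In a cycle every row is a wall row. The parts of the $\varphi_j$ with $\operatorname{Re}a>0$ then sum to zero, and each vanishes because their arguments vary independently. Each $f_j$ is then a pure power on $(0,\infty)$, which is not integrable.

So the cell is a path. After rescaling, $s_1=y_1$, and for $j\ge2$,
$$s_j=y_j-y_{j-1},\qquad u_j=y_{j-1}^r-y_j^r.$$
The root of $V$ is $y_m^r$. The parts of the $\varphi_j$ with $\operatorname{Re}a>0$ sum to a function of $y_m=s_1+\dots+s_m$. A mixed derivative shows that this function is affine. Together with the symmetric argument, this gives
$$f_j(s)\propto s^{p_j-1}e^{-bs},\qquad\tilde f_j(u)\propto u^{p_j-1}e^{-b'u}\qquad(j\ge2),$$
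with $p_j,b,b'>0$. By (4), the expression
$$\sum_{j\ge2}(p_j-1)\log(s_j/u_j)+(1-r)\sum_j\log y_j\tag{5}$$
is a function of $y_1$ plus a function of $y_m$.

Take its mixed derivative in $(y_{j-1},y_j)$ at $(e^{-t},e^t)$. Either $p_j=1$, or $\sinh(|r|t)=|r|\sinh t$ for all $t>0$, which means $r=-1$. If $m\ge3$, the coefficient of $\log y_2$ in (5) is $p_2+p_3$ when $r=-1$, and $1-r$ otherwise. Neither is zero, so $m=2$. With $p=p_2$, equation (4) now gives $f_1(y)\propto y^{rp-1}e^{-by-b'y^r}$. This is (P).

**Case $r=0$.** The wall rows of $V$ in $C$ are the differences $\log y_j-\log y_i$ along edges. They are linearly independent, so the simple graph on $C$ is a tree. Every other source of $V$ leaves these differences unchanged, and so enters all $\log y_j$, $j\in C$, with one coefficient. Their total contribution is a variable
$$\xi=\sum_{j\in C}c_j\log y_j,\qquad\sum_jc_j=1,$$
that is independent of all ratios of the $y_j$. By Lemma 3, $e^\xi$ is not proportional to a root. It is not proportional to a wall row either, since it never vanishes.

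Let $\psi$ be the log density of $\xi$. Then
$$\sum_j\varphi_j(s_j)-\psi(\xi)=\rho(y)-\sum_j\log y_j,$$
where $\rho$ is constant on rays. Restriction to a typical ray shows that $\psi$ is locally bounded, so Lemma 4 applies to the $s_j$ and $e^\xi$.

If some exponent $a\ne0$ occurs, compare the highest powers of $t$ multiplying $e^{at}$ along rays. Otherwise all the functions are polynomials in the logarithms. Their maximal degree $n$ is at least two by integrability, and we compare coefficients of $t^{n-1}$. Either way there is a nontrivial identity
$$\sum_jK_jh_a(s_j)=K_0h_a(e^\xi)+\text{const},\qquad a\in\mathbb C,\tag{6}$$
whose constant is zero if $a\ne0$. Here $K_0\ne0$. At least two of the other $K_j$ are nonzero, since otherwise homogeneity would make $e^\xi$ proportional to one source.

One of those two belongs to a wall row. As its source tends to zero, $\xi$ has a finite limit, so $\operatorname{Re}a>0$. Differentiating (6) shows that $(s_j/s_k)^{a-1}$ is a rational function for these two indices. Hence $a$ is a positive integer.

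The polynomial $\sum_jK_js_j^a$ equals $K_0\prod_iy_i^{ac_i}$. Its logarithmic derivative shows that its irreducible factors are among the $y_i$. Setting the other sources to zero, we find that $K_js_j^a+K_ks_k^a$ is, up to a constant, a product of linear forms with nonnegative coefficients. Its roots in $s_j/s_k$ are then all negative. They are also $a$ distinct numbers of equal modulus. Thus $a=1$, and $e^\xi$ is proportional to a channel, which we label $y_m$.

Each $s_j/y_m$ is therefore independent of $y_m$. This is impossible if $s_j$ is itself independent of $y_m$, so every source occurs in $y_m$. Write $y_m=\sum_j\gamma_j$ with $\gamma_j$ a positive multiple of $s_j$. By (F2), the $\gamma_j$ are gamma with a common scale.

Every other channel is an ancestor of $m$, so we may label them with $\pi(j)=j-1$ for $j\ge2$. Since the simple graph is a tree, channel 1 either is a root or has parent 2. For $j\ge3$ we have $y_j=s_j+\kappa_jy_{j-1}$, and $y_{j-1}$ does not involve $s_j$. Descending induction gives $y_j\propto\gamma_1+\dots+\gamma_j$ for $j\ge2$. Finally, $y_1$ is a nonnegative combination of $\gamma_1,\gamma_2$ that is not proportional to $y_2$. This is (G). ∎

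### B.4 Separation of the cells

It remains to exclude interaction through free rows. The following lemma contains the analytic part.

**Lemma 6.** *Let $\alpha,\beta,\tau$ be random vectors, possibly empty, where $\alpha$ and $\beta$ each have independent components. For constant vectors $n_i,n'_j$, suppose that*
$$\epsilon=(\beta,\tau)+\sum_ie^{\alpha_i}n_i\quad\text{and}\quad\epsilon'=(\alpha,\tau)+\sum_je^{\beta_j}n'_j$$
*are ICA vectors, independent of $\alpha$ and of $\beta$ respectively. Suppose that $\alpha,\beta,\epsilon,\epsilon'$ have locally bounded log densities on their whole spaces. Then all $n_i$ and $n_j'$ vanish.*

*Proof.* Derivatives are taken in distributions. Let $F$ be the log density of $(\alpha,\beta,\tau)$. Write $n_{ij}$ for the $\beta_j$-entry of $n_i$, and $n'_{ji}$ for the $\alpha_i$-entry of $n'_j$.

*Step 1: all $n_{ij}$ and $n'_{ji}$ vanish.* Define
$$E_i=e^{-\alpha_i}\partial_{\alpha_i},\qquad K_i=n_i\cdot\nabla_{(\beta,\tau)},\qquad X_i=E_i-K_i,$$
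and define $E'_j,K'_j,X'_j$ symmetrically. Since $X_i\epsilon=0$, the distribution $X_iF$ depends only on $\alpha$. Likewise $X'_jF$ depends only on $\beta$.

Let $\mathcal S$ be the space of sums of a distribution in $\alpha$ and a distribution in $\beta$. All the fields above preserve $\mathcal S$. The fields that preserve $\mathcal S$ and map $F$ into $\mathcal S$ form a Lie algebra $\mathcal L$, which contains every $X_i$ and $X'_j$. Direct calculation gives
$$[X_i,X'_j]=n_{ij}E'_j-n'_{ji}E_i,\qquad[X_i,[X_i,X'_j]]=n_{ij}^2E'_j.$$

Suppose $n_{ij}\ne0$. Then $E'_j$ and $K'_j$ belong to $\mathcal L$. Moreover, $n'_{jk}\ne0$ for some $k$. Otherwise $\alpha$ would be a function of $\epsilon'$ and $\beta_{-j}$, hence independent of $\beta_j$. Since $\beta_j+\sum_in_{ij}e^{\alpha_i}$ is also independent of $\alpha$, that contradicts (F4).

The same reasoning applied to $n'_{jk}\ne0$ gives $E_k\in\mathcal L$ and $n_k\ne0$. Put $G=E_kF\in\mathcal S$. Then
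$$E_kK'_jF=K'_jG+n'_{jk}G.$$
Both $E_k$ and $K'_j$ map $\mathcal S$ to distributions in $\alpha$ alone, so $G$ depends only on $\alpha$. The same is then true of $K_kF=G-X_kF$, and hence $K_k^2F=0$. Thus $F$ is affine along almost every line in a fixed direction, which contradicts integrability of $e^F$. The entries $n'_{ji}$ vanish by symmetry.

*Step 2: the remaining entries vanish.* Regard $n_i,n'_j$ as vectors in the $\tau$-space, and put $\tau'=\tau+\sum_je^{\beta_j}n'_j$. Then $(\alpha,\tau')=\epsilon'$ is an ICA vector, and $\sigma=\tau'+\sum_ie^{\alpha_i}n_i$ is independent of $\alpha$. The log density of $\epsilon'$ has the form $F_0(\alpha)+\Phi(\sigma)$.

Differentiation along its $l$-th source is a constant field $D_l=\sum_ib_{il}\partial_{\alpha_i}+M_l$, where $M_l$ acts on $\tau'$. For $l\ne l'$, the operator $D_lD_{l'}$ annihilates the log density. Therefore
$$\Big(M_l+\sum_ib_{il}e^{\alpha_i}K_i\Big)\Big(M_{l'}+\sum_ib_{il'}e^{\alpha_i}K_i\Big)\Phi+\sum_ib_{il}b_{il'}e^{\alpha_i}K_i\Phi$$
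does not depend on $\sigma$; here all operators act on $\sigma$. The coefficients of $e^{2\alpha_i}$ and $e^{\alpha_i}$ show that
$$b_{il}b_{il'}K_i^2\Phi\qquad\text{and}\qquad(b_{il}M_{l'}+b_{il'}M_l+b_{il}b_{il'})K_i\Phi$$
are constant. If $b_{il}b_{il'}\ne0$, applying $K_i$ to the second expression gives $K_i^2\Phi=0$. Integrability then forces $n_i=0$.

If there is no such pair, $\alpha_i$ contains just one source. Then $\tau'-c\alpha_i$ is independent of $\alpha_i$ for some vector $c$. So is $\tau'+e^{\alpha_i}n_i$, and (F4) again gives $n_i=0$. The $n'_j$ vanish by symmetry. ∎

*Proof of Proposition 1.* By Lemma 5, we need only show that each cell is independent of its complement.

Call a cell *fixed* if $\lambda_C$ and $\mu_C$ are both nonzero, or if it is a single channel with a shared row. Any other cell is a *$\lambda$-cell* if $\mu_C=0$, and a *$\mu$-cell* if $\lambda_C=0$. A $\lambda$-cell is a gamma chain or a single root. Let $\alpha_C$ be the logarithm of its last coordinate $y_m$. This variable has a locally bounded log density on $\mathbb R$ and is independent of the ratios in the cell. Define $\beta_C$ from $z$ in the same way for $\mu$-cells.

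Every nonfree row is supported in one cell or outside $J$. Let $\mathcal R$ be the span of the nonfree rows of $W$ supported outside $J$. Since each power channel is a combination of nonfree sources, $\mathcal R$ is spanned by the shared rows outside $J$ and the power coordinates outside $J$. This description is the same for $V$. Complete a basis of $\mathcal R$ by linear forms $\tau$ in $y_{J^c}=z_{J^c}$.

Let $\omega$ collect the basis of $\mathcal R$, the channels of fixed cells, and the log ratios within the other cells. Then $(\omega,\alpha,\beta,\tau)$ is a coordinate system on $\mathcal X$. The nonfree sources of $W$ are in bijection with $(\omega,\alpha)$. The components of $\alpha$, the vector $\omega$ and the free sources are mutually independent.

For fixed $(\omega,\alpha)$, the vector $y$ is an injective affine function of $(\beta,\tau)$ with constant linear part. So the vector of free sources has the form
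$$M\Big\{(\beta,\tau)+\sum_Ce^{\alpha_C}n_C(\omega)+n_0(\omega)\Big\},$$
with $M$ constant and invertible. If $W_F$ consists of the free rows, then $Mn_C(\omega)=W_{F,C}\,y_Ce^{-\alpha_C}$. A fixed channel $j$ enters $Mn_0(\omega)$ only through $W_{F,j}y_j$. There is a symmetric formula for $V$.

Apply Lemma 6 conditionally on $\omega$. It gives $n_C(\omega)=0$ almost surely, and hence $W_{F,C}=0$ for every $\lambda$-cell. The same holds for $V$ and the $\mu$-cells.

Now $(\alpha,\beta,\tau)$ becomes independent of $\omega$ after a shift by $n_0(\omega)$, and also after a shift by its counterpart $n'_0(\omega)$. By (F4) and analyticity, these shifts differ by a constant. For a fixed channel $j$, the functions $1,y_j,z_j$ are linearly independent. So $j$ occurs in no free row of either matrix.

Thus $W$ is block diagonal with respect to $(C,C^c)$ whenever $\lambda_C\ne0$, and $V$ is whenever $\mu_C\ne0$. One of these holds for every cell. ∎

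### B.5 Completion of the proof

Suppose that $\mu_n\to\mu$ and $g(\mu_n)\to0$. Choose $W_n$ with unit rows and $\mathrm{MI}(W_nT_{\mu_n}(x))\to0$, and pass to a subsequence with $W_n\to W$. By Pinsker's inequality and weak convergence, $WT_\mu(x)$ has independent components. Each has a density, so their joint law has a density and $W$ is invertible. This shows that $\mu\in Z$ exactly when $T_\mu(x)$ is an ICA vector. It also proves the last assertion of the theorem.

Both members of an exceptional pair give ICA vectors. In (G), iterating (F2) shows that the ratios of consecutive partial sums and the total sum are mutually independent. Also $y_1/y_2$ is a function of the first ratio. In (P), $y_1$ is independent of $y_2-y_1$. A change of variables shows that $(y_2^r,y_1^r)$ has a density of the form (1), with $1/r$ in place of $r$ and with $b,b'$ exchanged. So (P) is symmetric in its two members.

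An exceptional set of channels cannot be split into independent parts. In (G) all the $y_j$ are positively correlated, and in (P) the support is not a product. The sets in Proposition 1 are therefore blocks. Solutions on different blocks can be combined freely, so $Z$ has the stated product form.

It remains to prove uniqueness of the pair. Suppose that a block with $m\ge2$ had three solutions. Any two would form an exceptional pair, so a nonzero solution $\nu$ would have two partners $r\nu$ and $r'\nu$. But the law of $(x_j^{\nu_j})_j$ determines $r$. Indeed, as $\epsilon\to0$, the quantity $-\log P(y_j<\epsilon)$ is $O(\log(1/\epsilon))$ in (G), and has exact order $\epsilon^r$ for both channels in (P). Hence $r=r'$. ∎

## Appendix C: Proof of Theorem 2

The parameter space is compact, and $e^{it\cdot u}$ is bounded and continuous in $(\theta,t)$. By the uniform strong law, almost surely $\Delta_n\to\Delta$ uniformly in $\theta$ and locally uniformly in $t$. Boundedness then gives $\sup_\theta\|\Delta_n(\theta)-\Delta(\theta)\|\to0$.

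Every limit point $(\lambda,W)$ of $\hat\theta_n$ is therefore a zero of $\Delta$, so $WT_\lambda(x)$ has independent components. As in B.5, $W$ is invertible and $\lambda\in Z$. If $\lambda=\lambda_0$, then (F1) identifies $W$ with $W_0$ up to order and signs. ∎

## Appendix D: Proof of Theorem 3

### D.1 Injectivity of $\Gamma$

For $\lambda$ near $\lambda_0$, the functions $T_\lambda(x)$ and $\partial_\lambda T_\lambda(x)$ are bounded by a multiple of $1+\sum_j(x_j^{\lambda_{0j}+\varepsilon}+x_j^{\lambda_{0j}-\varepsilon})$. By (A4), we may differentiate under the expectation.

Use $y$, $s=Wy$ and $A$ as in Appendix B, with $\lambda=\lambda_0$. A source inherits the moments of any channel that it enters. So all sources have a moment of order greater than one, and those entering a logarithmic channel have all moments. A tangent vector $(\dot\lambda,\dot W)$ moves the sources with velocity
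$$\zeta(s)=(\text{affine function of }s)+W\big(\delta_jq_j(y_j)\big)_{j\le d}.$$
Here $q_j(y)=y\log y$ on power channels, $q_j(y)=y^2$ on logarithmic channels, and $\delta_j$ is a nonzero multiple of $\dot\lambda_j$.

Suppose that $\Gamma(\dot\lambda,\dot W)=0$. This says that, for $\chi_k=e^{it_ks_k}$,
$$\sum_kE\Big[\zeta_k\chi_k'\prod_{l\ne k}\chi_l\Big]=\sum_kE[\zeta_k\chi'_k]\prod_{l\ne k}E\chi_l.$$
Fourier inversion and approximation extend the identity to bounded Lipschitz functions $\chi_k(s_k)$. For any index set $I$ with $|I|\ge2$ and centered $\chi_k$, it gives
$$\sum_{k\in I}E\Big[\zeta_k\chi'_k\prod_{l\in I\setminus\{k\}}\chi_l\Big]=0.\tag{7}$$
Terms of $\zeta_k$ that depend only on $s_k$ contribute nothing. We show that $\delta_j\ne0$ forces channel $j$ to be isolated.

*Step 1: endpoints.* Let $c$ be a finite minimum or maximum of $\operatorname{supp}s_k$. In (7), take $\chi_k$ to be the centered version of $(\epsilon-|s_k-c|)_+$. Divide by $P(|s_k-c|<\epsilon)$ and let $\epsilon\to0$. The terms not containing $\chi'_k$ are $O(\epsilon)$. By dominated convergence, $\zeta_k(c,s_{-k})$ is orthogonal to every nonempty product of centered test functions of the other sources. It is therefore almost surely constant.

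*Step 2: power channels.* Let $J_+$ be the set of power channels with $\delta_j\ne0$. Consider a row $k$ that involves some $j\in J_+$, is not a singleton, and has a finite endpoint $c$. By Step 1 and analyticity, $\zeta_k$ is constant on $\{s_k=c\}\cap y(\mathcal X)$.

If the row involved two further channels $i,i'$, we could differentiate along $e_j/w_{kj}-e_i/w_{ki}$ and $e_j/w_{kj}-e_{i'}/w_{ki'}$ and obtain $\delta_j=0$. So it involves exactly one further channel $i$. Differentiating twice gives
$$\frac{\delta_j}{w_{kj}y_j}+\frac{\delta_iq_i''(y_i)}{w_{ki}}=0\qquad\text{when }w_{ki}y_i+w_{kj}y_j=c.$$
This forces $i\in J_+$, $\delta_i=\delta_j$ and $c=0$. After rescaling, and possibly exchanging $i$ and $j$,
$$s_k=y_j-\kappa y_i>0,\qquad\zeta_k=\delta_j\{q(\kappa y_i+s_k)-q(\kappa y_i)\}+(\text{function of }s_k),\tag{8}$$
where $\kappa>0$ and $q(y)=y\log y$. The remainder depends only on $s_k$ because it is affine and constant on $s_k=0$. Since zero is the only finite endpoint, $s_k$ is unbounded above.

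Apply the translation argument of Lemma 3 to the convex hull of $\operatorname{supp}y$. It shows that each $j\in J_+$ has either a singleton row or a row $y_j-\kappa y_i$ of the form (8). For a singleton row $l$, Step 1 shows that $\zeta_l$ depends only on $s_l$.

Suppose that $j$ has a row $k$ of the form (8), and let $l$ be the row just obtained for $i$. Sources of the form (8) enter power channels with nonnegative coefficients. Hence $y_i$ increases strictly in $s_l$. By convexity of $q$, the function $\zeta_k/\delta_j$ increases strictly in $s_l$, while $\zeta_l/\delta_j$ is nondecreasing in $s_k$. With $I=\{k,l\}$ and centered arctangents, the left side of (7) divided by $\delta_j$ is then positive. This is a contradiction.

So every $j\in J_+$ is a source, say $y_j=s_l$. For $k\ne l$, (7) says that $E[\zeta_k\chi_k'\mid s_l]$ is constant. This function equals $w_{kj}\delta_j(E\chi'_k)\,s_l\log s_l$ plus a polynomial. Thus $w_{kj}=0$, and $j$ is isolated. These channels contribute no nonlinear term to (7), so we may replace their $\delta_j$ by zero.

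*Step 3: logarithmic channels.* Now $\zeta$ is a quadratic polynomial. Center the sources. Suppose that $E\chi_k'=E[P(s_k)\chi_k]$ for all centered $\chi_k$, where $\deg P\le2$ and $P(s_k)$ is integrable. Then $f_k'=-(P-EP)f_k$ on $\mathbb R$, so $s_k$ is Gaussian. By (A3), no such identity holds.

For distinct $k,l,m$, use (7) with $I=\{k,l,m\}$ and strictly increasing $\chi_l,\chi_m$. A nonzero coefficient of $s_ls_m$ in $\zeta_k$ would give the forbidden identity. So all these coefficients vanish.

Write the terms of $\zeta_k$ that involve $s_l$ as $a_{kl}s_l^2+(b_{kl}+c_{kl}s_k)s_l$. For $I=\{k,l\}$, (7) reads
$$a_{kl}E\chi'_k\,E[s_l^2\chi_l]+E[(b_{kl}+c_{kl}s_k)\chi'_k]\,E[s_l\chi_l]+(k\leftrightarrow l)=0.$$
For fixed $\chi_l$, the exchanged terms have the form $E[P(s_k)\chi_k]$. If $a_{kl}\ne0$, choosing $E[s_l\chi_l]=0\ne E[s_l^2\chi_l]$ gives the forbidden identity. So every $a_{kl}$ is zero. If $c_{kl}=0$, the same reasoning gives $b_{kl}=0$, and the remaining term gives $c_{lk}=0$. Thus
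$$c_{kl}=0\ \Longrightarrow\ b_{kl}=c_{lk}=0.\tag{9}$$

Let $A_k$ be column $k$ of $A$, with support $R_k$, and let $\circ$ denote the entrywise product. The vanishing coefficients mean that, for some scalars $\kappa_k$,
$$\delta\circ A_k\circ A_k=\kappa_kA_k,\qquad2\,\delta\circ A_k\circ A_l=c_{kl}A_k+c_{lk}A_l.\tag{10}$$
If $R_k$ meets $\operatorname{supp}\delta$, the first identity gives $\delta_jA_{jk}=\kappa_k\ne0$ throughout $R_k$. Two such columns have different supports, since otherwise they would be proportional. Evaluate the second identity at a channel belonging to just one of the supports. One of $c_{kl},c_{lk}$ vanishes, so both do by (9). Then (10) shows that the supports are disjoint.

Consequently, if $\delta_j\ne0$ and $j\in R_k$, every channel in $R_k$ contains only $s_k$. Invertibility gives $R_k=\{j\}$, so $j$ is isolated.

*Step 4: conclusion.* By (A2) and Theorem 1, each group contains a channel that is not isolated. Hence $\dot\lambda=0$, and $\zeta$ is affine. By (9), $\dot WW_0^{-1}$ is diagonal. The unit-row constraint then gives $\dot W=0$. So $\Gamma$ is injective and $H$ is positive definite.

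### D.2 The limit law

By the integrable bound in D.1 and the uniform strong law, $\Delta_n'\to\Delta'$ almost surely in operator norm, uniformly near $\theta_0$. The derivative $\Delta'$ is continuous. Expanding the product in $\Delta_n(\theta_0)$ gives
$$\Delta_n(\theta_0)=P_n\Psi+O_P(n^{-1})\quad\text{in }\mathcal H,$$
because each remaining term contains at least two independent centered averages. The variable $\Psi$ is bounded and centered.

The criterion is invariant under signed row permutations, so Theorem 2 allows us to assume $\hat\theta_n\to\theta_0$. The first-order condition $\Delta_n'(\hat\theta_n)^*\Delta_n(\hat\theta_n)=0$ becomes
$$\{\Gamma+o_P(1)\}^*\big[\Delta_n(\theta_0)+\{\Gamma+o_P(1)\}(\hat\theta_n-\theta_0)\big]=0.$$
Therefore $\sqrt n(\hat\theta_n-\theta_0)=-H^{-1}\sqrt n\,P_n\Gamma^*\Psi+o_P(1)$, and the central limit theorem completes the proof. ∎
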